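\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amsthm,amssymb,times,hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{fact}[thm]{Fact}
\newtheorem{defn}[thm]{Definition}

\newcommand{\E}{\mathop{\mathbf{E}}}
\newcommand{\pr}{\mathop{\mathbf{Pr}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\eps}{\epsilon}
\newcommand{\pmi}{\{-1,1\}}
\newcommand{\STAT}{\mathrm{STAT}}
\newcommand{\dc}{\mathrm{dc}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\sgn}{\mathrm{sign}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\ind}{\mathbf{1}}

\title{Distribution-Independent Statistical Query Learning\\
with Maximal Dimension Complexity}
\author{Claude}
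\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A class of Boolean functions that embeds into low-dimensional halfspaces can be learned from statistical queries (SQs) over every distribution. Feldman, Kamath and Srebro asked whether the converse holds. Patel recently showed that it does not, with a quasi-polynomial gap and for embeddings that are required to be exact.

We show that the gap can be exponential, which is the largest possible, and that this holds for approximate and randomized embeddings as well. There is a class over $N$ points that is learnable with $\mathrm{polylog}(N)$ queries of tolerance $1/\mathrm{polylog}(N)$, while a linear model needs $\Omega(N)$ features to reach error $0.49$. A second class is \emph{agnostically} learnable with $O(\log N)$ queries of constant tolerance and needs $\Omega(N^{1-\delta})$ features. A third class, over $\{0,1\}^n$, is SQ learnable in polynomial time and has exact dimension complexity at least $2^{(1/2-o(1))n}$. We also show that every class of $N$ functions over $N$ points is contained in the pointwise OR of two classes of polylogarithmic SQ complexity. Our main tool is Feldman's reduction of general SQ problems to many-vs-one decision problems.
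\end{abstract}

\section{Introduction}
A statistical query algorithm \cite{Kea98} sees no individual examples. It submits functions $\phi$ with range $[-1,1]$ to the oracle $\STAT_D(\tau)$, and receives the mean of $\phi$ under the input distribution $D$ up to an error of $\tau$. In \emph{distribution-independent} learning of a class $\C$ over a domain $Z$, the input is the distribution of $(z,f(z))$. Both the target $f\in\C$ and the distribution of $z$ are unknown and arbitrary.

The standard route to such an algorithm is linearization. One fixes a feature map $\Phi:Z\to\R^d$ under which every $f\in\C$ becomes a halfspace, and then runs an SQ algorithm for halfspaces \cite{BFKV98,DV08}. The cost is polynomial in $d$ and in the bit length of the features. The smallest possible $d$ is the \emph{dimension complexity}, or sign-rank, of $\C$. We denote it by $\dc(\C)$.

When the distribution is restricted, SQ algorithms and gradient descent can be far more powerful than linear models \cite{DM20,MKAS21}. Feldman, Kamath and Srebro \cite{FKS26} asked whether this advantage is inherently distribution dependent. In the SQ model their question is as follows (it is restated in \cite[Sec.~4.3.2]{ZTY26}).
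\begin{quote}
Suppose that $\C$ can be learned over all distributions, with expected error $\eps<1/4$, using $q$ queries to $\STAT(\tau)$. Must $\dc(\C)=O(q/\tau^2)$?
\end{quote}
Much weaker conclusions would already show that distribution-independent SQ learning is essentially linear. One could allow any polynomial, or quasi-polynomial, in $q$, $1/\tau$ and $\log|Z|$. Moreover, the learner may be randomized and may err, so it is fair to allow the linear model the same. This leads to the \emph{probabilistic} dimension complexity $\dc_\eps(\C)$ of Kamath, Montasser and Srebro \cite{KMS20}, in which the feature map is random and the best halfspace needs to have expected error at most $\eps$. We show that all of these weaker conclusions are false.

\subsection{Prior work}
The closest result is due to Patel \cite{Pat26}, who answered the question as stated in the negative. He uses a recent algorithm for agnostic learning of conjunctions \cite{DKR25} to learn a subclass of DNF formulas over $n$ variables with $2^{\tilde O(n^{2/9})}$ queries of tolerance $2^{-\tilde O(n^{2/9})}$. The dimension complexity of DNF is $2^{\tilde\Theta(n^{1/3})}$ \cite{KS04,RS10}. The resulting gap is thus superpolynomial but only quasi-polynomial, and it is the largest one known to us. It also disappears when the embedding may err. Over any distribution, a polynomial-size DNF is approximated by the sign of a polynomial of polylogarithmic degree \cite{ABFR94}, and hence has $\dc_\eps=n^{\mathrm{polylog}(n/\eps)}$.

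Several conditions weaker than SQ learnability are known not to imply low dimension complexity. There are classes of constant VC dimension with polynomially large sign-rank \cite{BES02,AMY16}. There are also classes with polynomially large sign-rank in which every submatrix has a large monochromatic rectangle \cite{HHP22}. These results put random signs on a sparse bipartite graph and count sign patterns as in \cite{AFR85}. We use the same counting argument and claim no novelty for it. Approximate versions of sign-rank are studied in \cite{KMS20,CMW25,BHKR26}.

Constant VC dimension does not suffice for distribution-independent SQ learning. Feldman \cite{Fel17} showed that lines in a finite plane are hard for SQs, and derived from this a lower bound on their sign-rank. That work does not consider the converse direction, but it contains the idea on which our learning algorithm is based. To solve a problem with SQs, it suffices to provide two things for every \emph{reference} distribution $D_0$: a tentative solution, and a random query that separates $D_0$ from every input for which this solution is wrong. Multiplicative weights updates then move $D_0$ towards the input until the tentative solution is correct.

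\subsection{Overview of results}
Our three separations emphasize, respectively, the dimension, the number of queries and the running time. Throughout, $\eps,\gamma\in(0,1/2]$.

\paragraph{Maximal dimension:}
Every class satisfies $\dc(\C)\le|Z|$, by using one feature per point. For an SQ learnable class this trivial bound can be tight up to a constant, even if only a small advantage over random guessing is required.

\begin{thm}\label{thm:linear}
For every sufficiently large $N$ there is a class $\C$ of at most $N$ functions over $N$ points such that:
\begin{enumerate}
\item for every $\eps$, $\C$ is PAC learnable with error $\eps$ using $\poly(\log N,1/\eps)$ queries of tolerance $1/\poly(\log N,1/\eps)$;
\item for every $\gamma$, $\dc_{1/2-\gamma}(\C)=\Omega\left(\gamma^2N/\log(2/\gamma)\right)$. In particular, $\dc(\C)=\Theta(N)$.
\end{enumerate}
\end{thm}

\paragraph{Constant tolerance and agnostic learning:}
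With a small loss in the dimension, the number of queries becomes logarithmic, the tolerance becomes independent of $N$, and the labels may be arbitrary.

\begin{thm}\label{thm:agnostic}
For every $\delta\in(0,1)$ there is a constant $c$ such that for every sufficiently large $N$ there is a class $\C$ of at most $N$ functions over $N$ points such that:
\begin{enumerate}
\item for every $\eps$, $\C$ is agnostically learnable with excess error $\eps$ using $\eps^{-c}\log N$ queries to $\STAT(\eps^{c})$;
\item for every $\gamma$, $\dc_{1/2-\gamma}(\C)=\Omega\left(\gamma^2N^{1-\delta}/\log(2/\gamma)\right)$.
\end{enumerate}
\end{thm}

A learner with error $\eps$ that makes $q$ queries to $\STAT(\tau)$ always implies that $\dc_\eps(\C)\le\lceil1/\tau\rceil^q$ (Lemma~\ref{lem:converse}). Hence, for constant $\eps<1/2$ and a sufficiently small constant $\tau$, the largest value of $\dc_\eps$ over classes learnable with $q$ queries is $2^{\Theta(q)}$.

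\paragraph{Efficient learning:}
The classes above have no short description. For exact embeddings we also give a succinct class that has a polynomial-time learner. Its dimension lower bound nearly matches Forster's bound of $2^{n/2}$ for parities \cite{For02}, the standard example of a class that is \emph{not} SQ learnable.

\begin{thm}\label{thm:efficient}
There is a class $\C$ over $\{0,1\}^n$, specified by a string of $\poly(n)$ bits, in which every concept is a symmetric function of $O(n)$ parities. For a $1-o(1)$ fraction of the strings:
\begin{enumerate}
\item given the string, $\C$ is PAC learnable with error $\eps$ in time $\poly(n/\eps)$, using efficiently computable queries of tolerance $\eps/\poly(n)$;
\item $\dc(\C)\ge2^{n/2-O(n/\sqrt{\log n})}$.
\end{enumerate}
\end{thm}

\paragraph{Masks and sieves:}
The characterization in \cite{Fel17} shows where to look for a separation. A class is hard for SQs only if \emph{many} of its concepts can imitate \emph{one} reference distribution. In contrast, a lower bound on $\dc_\eps$ may test each concept on a distribution of its own.

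We therefore give each concept a region of the domain, which we call its \emph{mask}. The concept is negative outside of its mask and arbitrary inside. Random labels inside the masks defeat linear models. The masks are chosen so that the following holds for every reference distribution, once its few heavy points are set aside. For all concepts outside of a short list, positive examples that lie in the concept's mask are detected by one fixed distribution over queries. We call the object that certifies this a \emph{sieve}. A sieve solves the many-vs-one decision problem for every reference distribution, and so it gives a learner for every labeling of the masks (Section~\ref{sec:sieve}). In Section~\ref{sec:masks} we show that random halfspaces over a random code have sieves.

\subsection{An application to closure properties}
Our masks can cover half of all pairs of a concept and a point, with a sieve for the other half as well. This has the following consequence.

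\begin{thm}\label{thm:union}
Let $N$ be sufficiently large and let $\C$ be any class of at most $N$ functions over $N$ points. There are classes $\C^+$ and $\C^-$, each PAC learnable as in Theorem~\ref{thm:linear}, such that every $f\in\C$ is the pointwise OR of some $f^+\in\C^+$ and $f^-\in\C^-$.
\end{thm}

Take $\C$ to be the parities over $\{0,1\}^n$, which require $2^{\Omega(n)}$ queries or tolerance $2^{-\Omega(n)}$ \cite{Kea98,BFJ94}. It follows that ORs of two concepts, each from a class of polynomial distribution-independent SQ complexity, can have exponential SQ complexity. The same holds for ANDs, by negation. In particular, an SQ algorithm for intersections of two halfspaces cannot be obtained from a general closure theorem.

\section{Preliminaries}
For a distribution $D$ and a function $\phi$ we write $D[\phi]\doteq\E_{x\sim D}[\phi(x)]$. All domains are finite. Boolean functions take values in $\pmi$, with $1$ meaning true, and $\sgn(0)\doteq1$. Classes are indexed, $\C=\{f_a\mid a\in A\}$, and repetitions are allowed.

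\subsection{Learning with statistical queries}
Let $X\doteq Z\times\pmi$ and let $D$ be a distribution over $X$. Given $\phi:X\to[-1,1]$, the oracle $\STAT_D(\tau)$ returns any value within $\tau$ of $D[\phi]$. The value may depend on all the queries made so far. For $h:Z\to\pmi$ let $\err_D(h)\doteq\pr_{(z,b)\sim D}[h(z)\ne b]$. We say that $D$ is \emph{labeled by} $f$ if $\err_D(f)=0$.

A randomized algorithm \emph{agnostically learns} $\C$ with excess error $\eps$ if, for every $D$ and every valid behavior of the oracle, its output $h$ satisfies
$$\E[\err_D(h)]\le\min_{f\in\C}\err_D(f)+\eps.$$
It \emph{PAC learns} $\C$ with error $\eps$ if this holds for every $D$ that is labeled by a function in $\C$.

\subsection{Dimension complexity}
\begin{defn}[\cite{BES02,KMS20}]
$\dc(\C)$ is the smallest $d\ge1$ for which there is $\Phi:Z\to\R^d$ such that every $f\in\C$ equals $\sgn(\la w,\Phi(\cdot)\ra)$ for some $w\in\R^d$. Further, $\dc_\eps(\C)$ is the smallest $d\ge1$ for which there is a distribution over maps $\Phi:Z\to\R^d$ such that for every $f\in\C$ and every distribution $P$ over $Z$,
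$$\E_\Phi\Big[\min_{w\in\R^d}\ \pr_{z\sim P}\big[\sgn(\la w,\Phi(z)\ra)\ne f(z)\big]\Big]\le\eps.$$
\end{defn}
Clearly $\dc_\eps(\C)\le\dc(\C)$ for every $\eps\ge0$. With one additional coordinate we can add a tiny positive constant to all inner products. This makes them non-zero and does not change their signs.

\subsection{Tools}
We use four known results.

\begin{fact}[\cite{War68}]\label{fact:warren}
Let $m\ge\ell$. Any $m$ real polynomials of degree at most $2$ in $\ell$ variables attain at most $(8em/\ell)^\ell$ sign patterns at points where none of them vanishes.
\end{fact}

\begin{fact}[{\cite[Thm.~9.23]{OD14}}]\label{fact:hyper}
Let $g:\pmi^k\to\R$ be a non-zero polynomial of degree at most $3$ and let $t\ge(2e)^{3/2}$. For uniform $u$, $\pr[|g(u)|\ge t\|g\|_2]\le\exp(-\frac{3}{2e}t^{2/3})$.
\end{fact}

\begin{fact}[\cite{For02,FKL01}]\label{fact:forster}
Let $\Psi$ be a real $M\times N$ matrix with spectral norm $\|\Psi\|$, all of whose entries have absolute value at least $1$. Every real matrix whose entries are non-zero and have the same signs as those of $\Psi$ has rank at least $\sqrt{MN}/\|\Psi\|$.
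\end{fact}

\begin{fact}[\cite{Sud97}]\label{fact:sudan}
Let $\F$ be a finite field, let $T\subseteq\F\times\F$ be non-empty and let $\alpha\ge4\sqrt{r|T|}$. All polynomials of degree less than $r$ whose graph contains at least $\alpha$ points of $T$ can be listed in time $\poly(|\F|)$.
\end{fact}

\section{Learning from a sieve}\label{sec:sieve}
A \emph{mask} is a set $R\subseteq A\times Z$. A class $\{f_a\mid a\in A\}$ is \emph{supported on} $R$ if $f_a(z)=1$ implies that $(a,z)\in R$. A \emph{kernel} is a function on $A\times Z$ of the form
$$K(a,z)=\E_\omega[\lambda_\omega(a)\,g_\omega(z)],$$
where $\omega$ is a random variable and the functions $\lambda_\omega,g_\omega$ have range $[-1,1]$.

\begin{defn}\label{def:sieve}
Let $\eps,\theta,\eta\in(0,1]$ and $L\ge1$. A kernel $K$ is an $(\eps,\theta,\eta,L)$-\textbf{sieve} for a mask $R$ if:
\begin{enumerate}
\item $K(a,z)\ge\theta$ for all $(a,z)\in R$;
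\item for every $P:Z\to[0,\eta]$ with $\sum_zP(z)\le1$, at most $L$ indices $a$ satisfy $\sum_zP(z)K(a,z)>\eps\theta$.
\end{enumerate}
The sieve is \textbf{non-negative} if $K\ge0$ on all of $A\times Z$.
\end{defn}

For the rest of this section we fix such a sieve and a class $\C$ supported on $R$. We set
$$\tau\doteq\eps\cdot\min\{\theta,\eta\},\qquad p\doteq\frac12\min\left\{\eps\theta,\ \frac1{1/\eta+L+1}\right\}.$$
A pair $(D,a)$ is \emph{admissible} if $D$ is labeled by $f_a$, or if the sieve is non-negative.

\subsection{The decision problem}
We first handle a single reference distribution. In the terminology of \cite{Fel17}, the next lemma gives a randomized $\tau$-cover of size $1/p$ for all the inputs on which the tentative hypothesis fails.

\begin{lem}\label{lem:decision}
For every distribution $D_0$ over $X$ there are a hypothesis $h_0$ and a distribution $\cQ_0$ over queries such that every admissible pair $(D,a)$ satisfies
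$$\err_D(h_0)\le\err_D(f_a)+7\eps\qquad\mbox{or}\qquad\pr_{\phi\sim\cQ_0}\big[|D[\phi]-D_0[\phi]|>\tau\big]\ge p.$$
\end{lem}
\begin{proof}
For $U\subseteq Z$ let $\phi_U(z,b)\doteq b\cdot\ind[z\in U]$. A hypothesis that is positive exactly on $U$ has error $\pr_D[b=1]-D[\phi_U]$. Thus we need to find $U$ for which $D[\phi_U]$ is large.

Let $H\doteq\{z\mid D_0(z,1)>\eta\}$, so that $|H|\le1/\eta$. Define $P(z)\doteq D_0(z,1)$ for $z\notin H$ and $P(z)\doteq0$ for $z\in H$. Let $\cL$ be the set of at most $L$ indices given by Definition~\ref{def:sieve} for this $P$. Let
$$U_a\doteq f_a^{-1}(1)\setminus H,\qquad\cU\doteq\{\emptyset\}\cup\{U_a\mid a\in\cL\}.$$
Let $U^*$ maximize $D_0[\phi_U]$ over $U\in\cU$, and let $H^*$ maximize $D_0[\phi_U]$ over $U\subseteq H$. The hypothesis $h_0$ is positive exactly on $H^*\cup U^*$.

The distribution $\cQ_0$ has two parts, each of probability $1/2$. The first is uniform over the queries $\phi_{\{z\}}$ for $z\in H$ and $\phi_U$ for $U\in\cU$. The second draws $\omega$ and outputs
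$$\psi_\omega(z,b)\doteq g_\omega(z)\cdot\ind[b=1,\ z\notin H].$$

Assume that the second alternative of the lemma fails. By the choice of $p$, every query of the first part has $|D[\phi]-D_0[\phi]|\le\tau$. Also, $\psi_\omega$ violates this inequality with probability less than $\eps\theta$. Hence
\begin{equation}\label{eq:average}
\E_\omega\big|D[\psi_\omega]-D_0[\psi_\omega]\big|\le\tau+2\eps\theta\le3\eps\theta.
\end{equation}
We compare $h_0$ with $f_a$ separately on $H$ and outside of $H$. For every $U\subseteq H$ we have $|D[\phi_U]-D_0[\phi_U]|\le|H|\tau\le\eps$. Therefore
\begin{equation}\label{eq:heavy}
D[\phi_{f_a^{-1}(1)\cap H}]\le D[\phi_{H^*}]+2\eps.
\end{equation}
If $a\in\cL$ then, in the same way, $D[\phi_{U_a}]\le D[\phi_{U^*}]+2\tau$.

Now let $a\notin\cL$. By admissibility, $K(a,z)\ge0$ on every positive example in the support of $D$. In addition, $K(a,z)\ge\theta$ for $z\in U_a$. Using eq.~\eqref{eq:average} we get
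\begin{align*}
\theta\cdot\pr_D[b=1,\ z\in U_a]&\le\E_{(z,b)\sim D}\big[K(a,z)\cdot\ind[b=1,\ z\notin H]\big]=\E_\omega\big[\lambda_\omega(a)D[\psi_\omega]\big]\\
&\le\E_\omega\big[\lambda_\omega(a)D_0[\psi_\omega]\big]+3\eps\theta=\sum_zP(z)K(a,z)+3\eps\theta\le4\eps\theta.
\end{align*}
Thus $D[\phi_{U_a}]\le4\eps$. Since $\emptyset\in\cU$, we also have $D[\phi_{U^*}]\ge D_0[\phi_{U^*}]-\tau\ge-\eps$.

In both cases $D[\phi_{U_a}]\le D[\phi_{U^*}]+5\eps$. Adding eq.~\eqref{eq:heavy} gives the first alternative.
\end{proof}

\subsection{From decision to learning}
We now apply the reconstruction argument of \cite{Fel17}. We make one query per round and output the hypothesis of a random round. This avoids a union bound over the rounds and keeps the number of queries linear in $\log|Z|$.

\begin{thm}\label{thm:sieve}
Let $\C$ be supported on a mask that has an $(\eps,\theta,\eta,L)$-sieve. Then $\C$ is PAC learnable with error $8\eps$ using
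$$q\doteq\left\lceil\frac{18\ln(2|Z|)}{\tau^2p\,\eps}\right\rceil$$
queries to $\STAT(\tau/3)$. If the sieve is non-negative, then the same algorithm agnostically learns $\C$ with excess error $8\eps$.
\end{thm}
\begin{proof}
Let $D_1$ be uniform over $X$ and let $\kappa\doteq\tau/3$. In round $t=1,\ldots,q$, let $h_t$ and $\cQ_t$ be given by Lemma~\ref{lem:decision} for the reference distribution $D_t$. Draw $\phi\sim\cQ_t$ and let $v$ be the oracle's answer to $\phi$. If $|D_t[\phi]-v|\le2\kappa$, set $D_{t+1}\doteq D_t$. Otherwise make an \emph{update}: let $\psi\doteq\sgn(D_t[\phi]-v)\cdot\phi$ and
$$D_{t+1}(x)\doteq D_t(x)\,e^{-\kappa\psi(x)}\big/D_t[e^{-\kappa\psi}].$$
After the last round, output $h_t$ for a uniformly random $t$.

In an update we have $D_t[\psi]-D[\psi]>\kappa$. By Hoeffding's lemma,
$$\KL(D\|D_{t+1})-\KL(D\|D_t)=\kappa D[\psi]+\ln D_t[e^{-\kappa\psi}]\le\kappa\big(D[\psi]-D_t[\psi]\big)+\frac{\kappa^2}2\le-\frac{\tau^2}{18}.$$
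Since $\KL(D\|D_1)\le\ln(2|Z|)$, there are at most $18\ln(2|Z|)/\tau^2\le p\eps q$ updates.

Let $f_a$ have the smallest error in $\C$. In both settings of the theorem $(D,a)$ is admissible. Call round $t$ \emph{bad} if $\err_D(h_t)>\err_D(f_a)+7\eps$. This is determined before $\phi$ is drawn. In a bad round, with probability at least $p$ we have $|D[\phi]-D_t[\phi]|>3\kappa$, and then every valid answer causes an update. So the expected number of bad rounds is at most $\eps q$. The output therefore comes from a bad round with probability at most $\eps$.
\end{proof}

\section{Masks that have sieves}\label{sec:masks}
In this section $|A|=|Z|=N$, and $N$ is sufficiently large. Both constructions assign vectors $u_a,v_z\in\pmi^k$ to the indices and to the points. We write $c(a,z)\doteq\la u_a,v_z\ra/k$ and use the following observation.

\begin{lem}\label{lem:poly}
If $\sum_j|\alpha_j|\le1$, then the polynomial $\sum_j\alpha_j\,c(a,z)^j$ is a kernel.
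\end{lem}
\begin{proof}
Pick $j$ with probability $|\alpha_j|$, and then pick $j$ independent uniform coordinates. Let $g_\omega(z)$ be the product of the entries of $v_z$ in these coordinates. Let $\lambda_\omega(a)$ be the same product for $u_a$, multiplied by $\sgn(\alpha_j)$. With the remaining probability use the zero function.
\end{proof}

\subsection{Two masks that cover all pairs}
For random vectors the normalized inner product $s$ has mean $0$, second moment $1$ and third moment $0$. No distribution on a half-line has these moments. This is certified by the polynomial $F(s)\doteq s(s-1)^2$, which is non-negative for $s\ge0$ and has mean $-2$. We show that the certificate survives restriction to any set of polylogarithmically many points, except for a few indices.

\begin{lem}\label{lem:dense}
There are masks $R^+,R^-$ with $R^+\cup R^-=A\times Z$ such that, for every $\eps\in(0,1]$, each of them has an $(\eps,\theta,\eta,L)$-sieve in which $1/\theta$, $L$ and $\eps/\eta$ are at most $\poly(\log N)$.
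\end{lem}
\begin{proof}
Let $\ell\doteq\lceil102(6\ln N)^3\rceil$ and $k\doteq\lceil6\ell^2\ln N\rceil$. By Hoeffding's inequality, two random vectors in $\pmi^k$ have $|\la v,v'\ra|>k/\ell$ with probability at most $2N^{-3}$. Hence we can fix vectors $v_z$ such that $|\la v_z,v_{z'}\ra|\le k/\ell$ for all $z\ne z'$.

\smallskip\noindent\emph{Concentration.}
For a set $S\subseteq Z$ of size $\ell$ define
$$Y_S(u)\doteq\frac1\ell\sum_{z\in S}F\big(\la u,v_z\ra/\sqrt k\big).$$
This is a polynomial of degree at most $3$ in $u$, and for uniform $u$ its mean is $-2$. To bound its variance, consider the symmetric function $G(y)\doteq F(s)$ on $\pmi^k$, where $s=\sum_iy_i/\sqrt k$. Let $W_j$ be its Fourier weight at level $j$. Then
$$W_1+W_2+W_3\le\E[F(s)^2]=\E[s^6+6s^4+s^2]\le34.$$
Fix $z\ne z'$ and let $y$ be the coordinate-wise product of $v_z$ and $v_{z'}$. The covariance of the terms of $z$ and $z'$ equals $\sum_{j=1}^3W_j\E[y_{i_1}\cdots y_{i_j}]$, where the coordinates are sampled without replacement. If they were sampled with replacement, the expectation would be $(\la v_z,v_{z'}\ra/k)^j$, and a repetition would have probability at most $3/k$. So the covariance is at most $34(1/\ell+6/k)\le68/\ell$. The variance of $Y_S$ is therefore at most $102/\ell\le(6\ln N)^{-3}$. Fact~\ref{fact:hyper} with $t=(6\ln N)^{3/2}$ now gives
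$$\pr_u[Y_S(u)>-1]\le N^{-9/e}\le N^{-3}.$$

Choose the vectors $u_a$ independently and uniformly. The probability that there are a set $S$ and $\ell$ indices $a$ with $Y_S(u_a)>-1$ is at most $N^{2\ell}\cdot N^{-3\ell}<1/2$. The same holds for the vectors $-u_a$. We fix a choice for which neither event occurs, and define
$$R^+\doteq\{(a,z)\mid c(a,z)\ge0\},\qquad R^-\doteq\{(a,z)\mid c(a,z)\le0\}.$$
Negating all $u_a$ exchanges the two masks, so it suffices to treat $R^+$.

\smallskip\noindent\emph{The sieve.}
Let
$$\theta\doteq\frac1{10k^{3/2}},\qquad K(a,z)\doteq\theta\cdot\Big(1+2F\big(\sqrt k\,c(a,z)\big)\Big),\qquad\eta\doteq\frac{\eps\theta}\ell,\qquad L\doteq\frac{2\ell}\theta.$$
As a polynomial in $c$, the function $K$ has coefficients whose absolute values sum to $\theta(1+2\sqrt k+4k+2k^{3/2})\le1$. So $K$ is a kernel by Lemma~\ref{lem:poly}, and $K\ge\theta$ on $R^+$. For every $S$ of size $\ell$, the average of $K(a,\cdot)$ over $S$ is at most $-\theta$ for all but at most $\ell$ indices $a$. For the exceptional indices it is at most $1$.

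Let $P:Z\to[0,\eta]$ have total mass $w\le1$. If $w\le\eps\theta$, then no index has $\sum_zP(z)K(a,z)>\eps\theta$. Otherwise, $P/w$ is a distribution in which every point has mass at most $1/\ell$. Such a distribution is a convex combination of uniform distributions over sets of size $\ell$. Suppose that a set of $M$ indices all have $\sum_zP(z)K(a,z)>0$. Summing over these indices and averaging over the sets gives $0<\ell-(M-\ell)\theta$. Hence $M\le L$.
\end{proof}

\subsection{A mask with a non-negative sieve}
To make the parameters independent of $N$, we put the threshold at a constant correlation and take $k=O(\log N)$. The kernel is the collision probability of bit sampling \cite{IM98}.

\begin{lem}\label{lem:sparse}
For every $\delta\in(0,1)$ there is a mask $R$ with $|R|\ge N^{2-\delta}/12$ that has, for every $\eps\in(0,1/2]$, a non-negative $(\eps,\theta,\eta,L)$-sieve. Here $1/\theta$, $1/\eta$ and $L$ are at most $\eps^{-c'}$, where $c'$ depends only on $\delta$.
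\end{lem}
\begin{proof}
Let
$$B\doteq\lceil(231/\delta)^2\rceil,\quad\rho\doteq\frac1{2\sqrt B},\quad\ell\doteq\lceil8/\rho\rceil,\quad j\doteq\left\lceil\frac{96\ln N}{\sqrt B}\right\rceil,\quad k\doteq jB.$$
Note that $k\ge48\ln N/\rho$. Choose all $u_a$ and $v_z$ independently and uniformly, and define
$$R\doteq\{(a,z)\mid c(a,z)\ge\rho\},\qquad R'\doteq\{(a,z)\mid c(a,z)>\rho/2\}.$$

\smallskip\noindent\emph{$R'$ has no $\ell\times\ell$ rectangle.}
Let $\bar u$ be the average of $\ell$ independent uniform vectors. Then $\ell\|\bar u\|^2=\sum_{i\le k}Y_i^2$, where the $Y_i$ are independent normalized sums of $\ell$ signs. Their even moments are bounded by those of a standard Gaussian, and so $\E[e^{Y_i^2/4}]\le\sqrt2$. By Markov's inequality,
$$\pr\big[\|\bar u\|^2>2k/\ell+12\ln N\big]\le2^{k/2}e^{-k/2}N^{-3\ell}\le N^{-3\ell}.$$
We have $2k/\ell+12\ln N\le\rho k/2$. Thus, except with probability $2N^{-2}$, every average of $\ell$ of the vectors $u_a$ and every average of $\ell$ of the vectors $v_z$ has squared norm at most $\rho k/2$. In this event, by the Cauchy--Schwarz inequality, $R'$ contains no set $A'\times Z'$ with $|A'|=|Z'|=\ell$.

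\smallskip\noindent\emph{$R$ is large.}
By the Paley--Zygmund inequality and symmetry, a sum of $B$ uniform signs is at least $\sqrt B/2=\rho B$ with probability at least $\frac12\cdot\frac{(3/4)^2}3>\frac1{11}$. Splitting the coordinates into $j$ blocks gives $\pr[(a,z)\in R]\ge11^{-j}\ge N^{-\delta}/11$. The exceptional event above contributes at most $2$ to $\E|R|$. Hence we can fix vectors outside of this event for which $|R|\ge N^{2-\delta}/11-2\ge N^{2-\delta}/12$.

\smallskip\noindent\emph{The sieve.}
Let $t\doteq\lceil(4/\rho)\ln(2/\eps)\rceil$ and
$$K(a,z)\doteq\left(\frac{1+c(a,z)}2\right)^t,\quad\theta\doteq\left(\frac{1+\rho}2\right)^t,\quad\beta\doteq\frac{\eps\theta}2,\quad\eta\doteq\frac{(\beta/2)^\ell}\ell,\quad L\doteq\left\lceil\frac{2\ell}\beta\right\rceil.$$
Since $\theta\ge2^{-t}$, the parameters have the claimed size. By Lemma~\ref{lem:poly}, $K$ is a kernel. It is non-negative and is at least $\theta$ on $R$. Outside of $R'$ we have $K\le\theta(1-\rho/4)^t\le\beta$. Consequently, $\sum_zP(z)K(a,z)>\eps\theta$ implies that the set $\{z\mid(a,z)\in R'\}$ has $P$-mass more than $\beta$.

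Suppose that $L$ indices have this property, and let $d(z)$ be the number of them with $(a,z)\in R'$. We count as in the K\H{o}v\'ari--S\'os--Tur\'an theorem \cite{KST54}. Any $\ell$ distinct indices have at most $\ell-1$ common neighbors in $R'$, and each neighbor has mass at most $\eta$. Hence
$$\sum_zP(z)\,d(z)(d(z)-1)\cdots(d(z)-\ell+1)\le L^\ell(\ell-1)\eta<(\beta L/2)^\ell.$$
On the other hand, the left-hand side is at least $\sum_zP(z)\max\{d(z)-\ell,0\}^\ell$, and $\sum_zP(z)d(z)\ge\beta L$. We assign the missing mass of $P$ to a new point with $d=0$ and apply Jensen's inequality. It shows that the left-hand side is at least $(\beta L-\ell)^\ell\ge(\beta L/2)^\ell$, a contradiction.
\end{proof}

\section{Separations from dimension complexity}
It remains to choose the labels inside a mask. As in \cite{BES02,AMY16}, we choose them at random.

\begin{lem}\label{lem:count}
Let $|A|=|Z|=N$ and let $R\subseteq A\times Z$ be non-empty. There is a class $\C$ supported on $R$ such that for all $\gamma\in(0,1/2]$,
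$$\dc_{1/2-\gamma}(\C)=\Omega\left(\frac{\gamma^2}{\log(2/\gamma)}\cdot\frac{|R|}N\right).$$
\end{lem}
\begin{proof}
Call a function from $R$ to $\pmi$ a \emph{$d$-pattern} if it has the form $\sgn(\la w_a,\Phi(z)\ra)$ for vectors in $\R^d$. Let $\ell_d\doteq2N(d+1)$ and $x_d\doteq\ell_d/|R|$. After adding a coordinate, a $d$-pattern is a sign pattern of $|R|$ non-vanishing quadratic polynomials in $\ell_d$ variables. If $x_d\le1$ then, by Fact~\ref{fact:warren}, there are at most $(8e/x_d)^{\ell_d}$ $d$-patterns. For such $d$ define $\gamma_d>0$ by
$$2\gamma_d^2=x_d\ln(8e^2/x_d).$$

Choose $f_a(z)$ independently and uniformly for $(a,z)\in R$, and set $f_a(z)=-1$ elsewhere. A fixed pattern disagrees with these labels on at most a $1/2-\gamma_d$ fraction of $R$ with probability at most $\exp(-2\gamma_d^2|R|)=(8e^2/x_d)^{-\ell_d}$. The sum of these probabilities over all $d$ and all $d$-patterns is at most $\sum_{d\ge1}e^{-\ell_d}<1$. We fix labels for which none of these events occurs.

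Now let $d\doteq\dc_{1/2-\gamma}(\C)$. Apply the definition to each $f_a$ with the uniform distribution over $R_a\doteq\{z\mid(a,z)\in R\}$, and average with weights $|R_a|/|R|$. It follows that some $\Phi$ and some vectors $w_a$ give a $d$-pattern that errs on at most a $1/2-\gamma$ fraction of $R$. Therefore either $x_d>1$ or $2\gamma^2<x_d\ln(8e^2/x_d)$. The function $x\ln(8e^2/x)$ is increasing on $(0,1]$, so in both cases $x_d=\Omega(\gamma^2/\log(2/\gamma))$. Finally, $d\ge(d+1)/2=x_d|R|/(4N)$.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:linear}, \ref{thm:agnostic} and \ref{thm:union}]
In all three cases the learner is given by Theorem~\ref{thm:sieve}, with $\eps/8$ in place of $\eps$. Note that the masks do not depend on $\eps$.

For Theorem~\ref{thm:linear}, one of the two masks of Lemma~\ref{lem:dense} has at least $N^2/2$ elements, and we apply Lemma~\ref{lem:count} to it. For Theorem~\ref{thm:agnostic}, we apply Lemma~\ref{lem:count} to the mask of Lemma~\ref{lem:sparse}.

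For Theorem~\ref{thm:union}, index $\C$ by $A$. Let $f_a^+(z)$ equal $f_a(z)$ on $R^+$ and $-1$ elsewhere, and define $f_a^-$ in the same way from $R^-$. The two classes are supported on $R^+$ and $R^-$. Since the masks cover $A\times Z$, the function $f_a$ is the OR of $f_a^+$ and $f_a^-$.
\end{proof}

A standard enumeration of the oracle's answers shows that, for constant $\eps<1/2$ and constant tolerance, the number of queries in Theorem~\ref{thm:agnostic} is optimal up to a constant factor.

\begin{lem}\label{lem:converse}
If $\C$ is PAC learnable with error $\eps$ using $q$ queries to $\STAT(\tau)$, then $\dc_\eps(\C)\le\lceil1/\tau\rceil^q$.
\end{lem}
\begin{proof}
Take a grid of $\lceil1/\tau\rceil$ points that has a point within $\tau$ of every number in $[-1,1]$. Rounding the true mean to this grid is a valid oracle. Once the coins of the learner are fixed, it has at most $\lceil1/\tau\rceil^q$ possible outputs with this oracle. Use these hypotheses as the coordinates of $\Phi$. For every input distribution, the learner's output is one of the coordinates. So the best halfspace has expected error at most $\eps$.
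\end{proof}

\section{An efficiently learnable class}
We now prove Theorem~\ref{thm:efficient}. The vectors $v_z$ will come from a random linear code. The indices will be codewords of a Reed--Solomon code, so that the short list of concepts can be found by list decoding. The random labels are replaced by a parity.

Let $n$ be sufficiently large and let $k$ be the smallest power of two that is at least $128n/\sqrt{\log_2n}$. Let $\F$ be the field with $k$ elements, $r\doteq\lceil n/\log_2k\rceil$ and $\Delta\doteq k/16$. Then $\Delta$ is even, $r\le2n/\log_2n$ and
\begin{equation}\label{eq:params}
r\le\Delta,\qquad k/2\ge4\sqrt{64nr}.
\end{equation}
The domain is $Z\doteq\F_2^n$. The index set $A$ consists of all polynomials over $\F$ of degree less than $r$, so $|A|\ge2^n$.

The string that specifies the class is a list of independent uniform vectors $\beta_{i,j}\in\F_2^n$, one for each $(i,j)\in\F\times\F$. Let $\chi_{i,j}(z)\doteq(-1)^{\la\beta_{i,j},z\ra}$. A polynomial $a$ selects the $k$ parities on its graph, as in the designs of Nisan and Wigderson \cite{NW94}. Define
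$$w(a,z)\doteq\big|\{i\in\F\mid\chi_{i,a(i)}(z)=-1\}\big|,$$
$$f_a(z)=1\quad\mbox{if and only if}\quad w(a,z)\le\Delta\mbox{ and }w(a,z)\mbox{ is even}.$$

\subsection{Learning algorithm}
We first show that a distribution without heavy points can bias only a few of the parities. The step of passing to linearly independent points is due to Zyablov and Pinsker \cite{ZP81}. Let $s\doteq\lceil256\ln k\rceil$ and $L\doteq3\cdot2^s=\poly(n)$. We do not try to optimize this polynomial.

\begin{lem}\label{lem:few}
With probability at least $1-e^{-n}$ over the vectors $\beta_{i,j}$, the following holds. For every distribution $P$ over $Z$ with $\max_zP(z)\le1/L$, fewer than $64n$ pairs $(i,j)$ have $P[\chi_{i,j}]\ge1/2$.
\end{lem}
\begin{proof}
Suppose that some $P$ has a set $T$ of $64n$ such pairs, and let $g_T$ be the average of the corresponding parities. From $P[g_T]\ge1/2$ and $g_T\le1$ we get $\pr_P[g_T\ge1/4]\ge1/3$. Thus at least $2^s$ points have $g_T(z)\ge1/4$. Among them there are $s$ linearly independent ones.

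For a fixed $T$ and fixed linearly independent $z_1,\ldots,z_s$, all the values $\chi_{i,j}(z_m)$ are independent and uniform. By Hoeffding's inequality, $g_T(z_m)\ge1/4$ holds for all $m$ with probability at most $e^{-2ns}$. There are at most $k^{128n}\le e^{ns/2}$ choices of $T$ and at most $2^{ns}$ choices of the points. The claim follows by a union bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:efficient}, part 1]
Assume that the conclusion of Lemma~\ref{lem:few} holds and that $D$ is labeled by $f_a$. Let $\eta\doteq\eps/(2L)$. All queries have tolerance $\tau\doteq\eta/4$.

First we find the heavy positive points by extending prefixes one bit at a time. For each candidate prefix we estimate the probability that $b=1$ and $z$ starts with it. We keep the prefix if the estimate is at least $3\eta/4$. A kept prefix has probability at least $\eta/2$, so this takes at most $4n/\eta$ queries. The resulting set $H$ consists of positive points and contains every $z$ with $D(z,1)\ge\eta$.

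Next we obtain an estimate $\hat\mu$ of $\mu\doteq\pr_D[b=1,\ z\notin H]$. If $\hat\mu\le3\eps/4$, we output the hypothesis that is positive exactly on $H$. Its error is $\mu\le\eps$.

Otherwise $\mu\ge\eps/2$. Let $P$ be the distribution of $z$ conditioned on $b=1$ and $z\notin H$. Then $\max_zP(z)\le2\eta/\eps=1/L$. For each $(i,j)$ we ask the query $\chi_{i,j}(z)\cdot\ind[b=1,\ z\notin H]$ and divide the answer by $\hat\mu$. This estimates $P[\chi_{i,j}]$ within $2\tau/\hat\mu\le1/8$. Let $T$ be the set of pairs whose estimate is at least $5/8$. By Lemma~\ref{lem:few}, $|T|<64n$.

Every $z$ in the support of $P$ has $w(a,z)\le k/16$. So the average of $P[\chi_{i,a(i)}]$ over $i$ is at least $7/8$, and at least $k/2$ of these values are at least $3/4$. Hence $T$ contains at least $k/2$ points of the graph of $a$. By eq.~\eqref{eq:params} and Fact~\ref{fact:sudan}, we can compute in polynomial time a list of polynomials that includes $a$. We estimate the error of each listed concept and output the one with the smallest estimate. Its error is at most $2\tau\le\eps$.
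\end{proof}

\subsection{Lower bound on the dimension}
Following the approach of \cite{She11,RS10}, we apply Fact~\ref{fact:forster} to a reweighting of the sign matrix that is obtained from a dual polynomial. Here the reweighting makes most pairs of rows exactly orthogonal. For $y\in\pmi^k$ let $|y|$ be the number of its entries that equal $-1$.

\begin{lem}\label{lem:dual}
There is $\psi:\{0,\ldots,k\}\to\R$ such that:
\begin{enumerate}
\item $\psi(w)>0$ if and only if $w\le\Delta$ and $w$ is even;
\item $1\le|\psi(w)|\le8^k$ for all $w$;
\item for uniform $y\in\pmi^k$, the expectation of $\psi(|y|)$ conditioned on the values of any set of at most $\Delta$ coordinates is zero.
\end{enumerate}
\end{lem}
\begin{proof}
Let $\pi(w)\doteq\binom kw2^{-k}$. Let $\Lambda_0,\ldots,\Lambda_\Delta$ be the Lagrange basis polynomials for the nodes $0,\ldots,\Delta$. For an integer $w>\Delta$,
$$\Lambda_j(w)=(-1)^{\Delta-j}\binom wj\binom{w-j-1}{\Delta-j}.$$
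Set $\psi(w)\doteq-1$ for $w>\Delta$, and for $j\le\Delta$ set
$$\psi(j)\doteq\frac1{\pi(j)}\sum_{w=\Delta+1}^k\pi(w)\Lambda_j(w).$$
All the terms of this sum have sign $(-1)^{\Delta-j}=(-1)^j$, which gives the first claim. The term $w=\Delta+1$ shows that $|\psi(j)|\ge\pi(\Delta+1)/\pi(j)\ge1$. Since $|\Lambda_j(w)|\le4^k$ and $\pi(j)\ge2^{-k}$, we also have $|\psi(j)|\le8^k$.

Every polynomial $Q$ of degree at most $\Delta$ equals $\sum_jQ(j)\Lambda_j$. Therefore $\sum_w\pi(w)\psi(w)Q(w)=0$. The average of a monomial of degree at most $\Delta$ over $\{y:|y|=w\}$ is such a polynomial in $w$. Hence all Fourier coefficients of $\psi(|y|)$ of degree at most $\Delta$ vanish, which is the third claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:efficient}, part 2]
Let $\Psi(a,z)\doteq\psi(w(a,z))$. Its sign is $f_a(z)$. Call a pair $a\ne a'$ \emph{good} if the vectors $\beta_{i,j}$ indexed by the union of the graphs of $a$ and $a'$ are linearly independent.

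For a good pair and uniform $z$, the corresponding parities are independent uniform signs. The two graphs share fewer than $r\le\Delta$ points. By Lemma~\ref{lem:dual}, the expectation of $\Psi(a,z)$ conditioned on the parities selected by $a'$ is zero. So rows $a$ and $a'$ of $\Psi$ are orthogonal.

A fixed pair fails to be good with probability at most $2^{2k-n}$. By Markov's inequality, with probability at least $1-2^{-k}$ the graph on $A$ formed by the pairs that are not good has average degree at most $2^{3k-n}|A|$. This bound is at least $1$. By Tur\'an's theorem there is then a set $A'\subseteq A$, all of whose pairs are good, of size
$$M\ge\frac{|A|}{1+2^{3k-n}|A|}\ge2^{n-3k-1}.$$
The rows of $\Psi$ indexed by $A'$ are orthogonal and have norm at most $8^k2^{n/2}$. The same bound therefore holds for the spectral norm of this submatrix. Fact~\ref{fact:forster} gives
$$\dc(\C)+1\ge\frac{\sqrt{M\cdot2^n}}{8^k\,2^{n/2}}\ge2^{(n-9k-1)/2}=2^{n/2-O(n/\sqrt{\log n})}.\qedhere$$
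\end{proof}

\section{Conclusions}
Distribution-independent SQ learning is not explained by linear models. A class can have polylogarithmic SQ complexity and still require a linear number of features, even for weak approximation. The reason is that an SQ algorithm only needs the positive examples to identify the target. A feature map is fixed in advance and has to represent the labels of all the concepts at once.

Two questions remain open. Our lower bounds on $\dc_\eps$ rely on counting, and the learners in Theorems~\ref{thm:linear} and~\ref{thm:agnostic} are efficient only in their use of the oracle. We do not know a class that is SQ learnable in polynomial time and has exponential $\dc_\eps$. In addition, \cite{FKS26} pose a companion question for stochastic gradient descent on standard neural networks, which we do not address. Our results show that a positive answer to it cannot rest only on simulating the training algorithm with statistical queries.

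\end{document}
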